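\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\nb}{\mathrm{nb}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lmp}{\Lambda_{\mathrm{mp}}}
\newcommand{\ii}{\mathrm{i}}

\title{Message passing for non-critical cascade size distributions on sparse networks with loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How likely is a cascade of a given size on a given network with loops? On trees, Burkholz's subtree distribution propagation answers this exactly. Its extension to loops is a spanning tree heuristic. We determine the distribution for threshold cascades on networks with $N$ nodes and bounded degree under three conditions: every threshold value has probability bounded below, belief propagation is uniformly non-critical, and small node sets span few more links than a tree. Suppose the last condition holds up to linear size, as in random graphs. Then we obtain the probability of every size in a window of linear width around the mean, up to a factor $1+O(1/N)$. We also give a deterministic fully polynomial approximation scheme for these probabilities, most of which are exponentially small. For a local limit theorem, girth $C\log\log N$ provides enough sparsity. Iterating the tree messages on the network itself yields the answer up to an error controlled by an explicit sum over loops. In contrast, the spanning tree heuristic misses a constant fraction of the variance on such networks if they are locally tree-like and it cuts a constant fraction of the links.
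\end{abstract}

An average cascade size says little about the events that a risk analysis is meant to anticipate. For this reason, Burkholz \cite{B} introduced Subtree Distribution Propagation (SDP), which computes the whole distribution on a finite tree. For other networks she proposed the Tree Distribution Approximation (TDA), later developed with Quackenbush \cite{BQ}. TDA runs SDP on a spanning tree and replaces the deleted links by independent inputs from belief propagation (BP). In simulations it matches well when loops are rare and underestimates the variance otherwise. This leaves open what the distribution is once loops matter, and how its tails can be computed.

Rigorous results on fluctuations mostly average over a random network. Beyond laws of large numbers \cite{BaP,DPS}, there are central limit theorems for cores and threshold cascades \cite{JL,ABC} and a local limit theorem for the core of the Erd\H{o}s--R\'enyi graph \cite{CCKS}. Large deviations have been treated on Erd\H{o}s--R\'enyi graphs of growing degree \cite{TGL,AK} and in fully mixed populations \cite{F}. On a fixed sparse network, exponentially tilted BP has served as a heuristic for rare cascades \cite{ABDZ} and rare percolation events \cite{Bi}. Loop expansions \cite{CC,M} can justify BP when all loop contributions decay fast enough. Cascades pose an extra difficulty: a stable state can coexist with a collapsed one, so that distant boundary conditions need not lose their influence.

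Here, we prove a local limit theorem and sharp large deviation estimates for every fixed network that has bounded degree, is locally sparse, and carries a non-degenerate, non-critical cascade model. Interactions need not be weak and the BP fixed point need not be unique. The leading term is obtained by iterating the SDP equations on the network itself, which we call \emph{Loopy Subtree Distribution Propagation (LSDP)}. It is a tilted BP in the spirit of \cite{ABDZ,Bi}. Our contribution is the proof that it is accurate, together with convergent corrections.

\section*{Cascade model framework}

We use the model of \cite{B}. Let $G=(V,E)$ be a simple undirected network with $N\ge 2$ nodes. Node $i$ has neighbors $\nb(i)$ and degree $d_i$. It independently draws a threshold $\theta_i\in\{0,\dots,d_i+1\}$, with response functions $R_i(a)=\PP(\theta_i=a)$ and $R^c_i(a)=\PP(\theta_i\le a)$. The active sets are
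\[
S_0=\emptyset,\qquad S_{t+1}=\{i:\theta_i\le|\nb(i)\cap S_t|\}.
\]
The final state $s_i$ indicates $i\in S_\infty$, and the cascade size is $X=\sum_i s_i$.

BP starts from $p_{ij}(0)=0$ and iterates
\[
p_{ij}(t+1)=\PP\Big(\theta_i\le\sum_{l\in\nb(i)\setminus j}\Ber(p_{li}(t))\Big),
\]
with independent Bernoulli variables. The iterates increase to limits $p_{ij}$. The probability that $i$ passes an activation between two of its neighbors $j,l$ is
\[
J_i(j,l)=\PP\Big(\theta_i=1+\sum_{m\in\nb(i)\setminus\{j,l\}}\Ber(p_{mi})\Big).
\]
These are the entries of the Jacobian of BP. Along a walk or cycle, $J_i$ refers to the predecessor and the successor of $i$.

We make three assumptions, with fixed $\Delta\ge2$, $r>0$ and an integer $L\ge1$.
\begin{itemize}
\item[(A1)] \emph{Bounded and non-degenerate.} $d_i\le\Delta$ and $R_i(a)\ge r$ for all $i$ and $0\le a\le d_i+1$.
\item[(A2)] \emph{Non-critical.} For every directed link, $p_{ij}-p_{ij}(t)\le2^{1-t/L}$ for all $t$. Moreover, the products $\prod J_i$ over the interior nodes of the non-backtracking walks that start with this link and have $L$ interior nodes sum to at most $1/2$.
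\item[(A3)] \emph{$(\delta,K)$-sparse.} Every set of $s\le K$ nodes spans at most $(1+\delta)s$ links.
\end{itemize}
Isolated short loops are allowed. We measure the effect of all loops by
\[
\LL=\sum_{\text{cycles }O}\ \prod_{i\in O}(J_i+\zeta),\qquad \zeta=\min\{r,\,1/(4L\Delta^L)\}.
\]
Throughout, $c,C>0$ and implied constants depend only on $\Delta,r,L$ and may change from line to line.

\section*{Loopy subtree distribution propagation (LSDP)}

Fix $z=e^\lambda$. Each directed link carries three numbers $(\alpha_{ij},\beta_{ij},\gamma_{ij})$. On a tree, they are proportional to the generating functions of the cascade size behind $i$ in three cases: $i$ activates without $j$; it does not and $j$ stays inactive; it does not and $j$ is active. Let $A_{ij}(a)$ and $I_{ij}(a)$ be the coefficients of $y^a$ in
\[
\prod_{l\in\nb(i)\setminus j}(\gamma_{li}+\alpha_{li}y)\qquad\text{and}\qquad\prod_{l\in\nb(i)\setminus j}(\beta_{li}+\alpha_{li}y).
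\]
The SDP update \cite[Theorem 1]{B} then reads
\begin{equation}\label{eq:sdp}
\begin{split}
\tilde\alpha_{ij}&=z\sum_aA_{ij}(a)R_i^c(a),\qquad \tilde\beta_{ij}=\sum_aI_{ij}(a)(1-R_i^c(a)),\\
\tilde\gamma_{ij}&=\tilde\beta_{ij}+\sum_a\big(zA_{ij}(a)-I_{ij}(a)\big)R_i(a+1).
\end{split}
\end{equation}
LSDP starts from $(p_{ij},1-p_{ij},1-p_{ij})$, applies \eqref{eq:sdp} on all links, divides by $\tilde\alpha_{ij}+\tilde\beta_{ij}$, and repeats. One sweep costs $O(N)$ operations. At the limit, define $A_i,I_i$ by the products over all neighbors and set
\begin{align*}
Z_i&=\sum_a\big[zA_i(a)R^c_i(a)+I_i(a)(1-R_i^c(a))\big],\\
Z_{ij}&=\alpha_{ij}\alpha_{ji}+\alpha_{ij}\gamma_{ji}+\gamma_{ij}\alpha_{ji}+\beta_{ij}\beta_{ji},\\
\Lmp(\lambda)&=\sum_{i\in V}\log Z_i-\sum_{ij\in E}\log Z_{ij}.
\end{align*}
We turn a strictly convex function $\Gamma$ into point probabilities by the saddle point formula
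\[
p_\Gamma(n)=\frac{e^{\Gamma(\lambda)-n\lambda}}{\sqrt{2\pi\Gamma''(\lambda)}},\qquad\text{where }\Gamma'(\lambda)=n.
\]

\begin{theorem}\label{thm:main}
Given $\Delta,r,L$, there are $\delta,\lambda_0,c,C>0$ with the following property. Assume (A1)--(A3) with $C\log^2N\le K\le N$, and put $k=K/\log(eN/K)$.
\begin{itemize}
\item[(a)] For complex $|\lambda|\le\lambda_0$, LSDP converges geometrically, uniformly in $N$.
\item[(b)] There is an analytic function $\Lambda$ on this disc with
\begin{equation}\label{eq:loop}
|\Lambda(\lambda)-\Lmp(\lambda)|\le C|\lambda|(1+\LL)
\end{equation}
and $cN\le\Lambda''\le CN$ on $[-\lambda_0,\lambda_0]$. The numbers $\Lambda'(0)$ and $\Lambda''(0)$ are within $1$ of $\EE X$ and $\Var X$. For every integer $n$ with $|n-\EE X|\le c\sqrt{Nk}$,
\[
\PP(X=n)=\big(1+O(1/N)\big)\,p_\Lambda(n).
\]
\item[(c)] If also $\LL\le cN$, then for the same $n$,
\[
\Big|\log\frac{\PP(X=n)}{p_{\Lmp}(n)}\Big|\le C\,\frac{(1+\LL)\,(1+\LL+|n-\EE X|)}{N}.
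\]
\end{itemize}
\end{theorem}

By (b), Taylor expansion and Chebyshev's inequality, $X$ is within $o(1)$ in total variation of a Gaussian rounded to the integers. If $K$ is proportional to $N$, so is the width of the window. LSDP then gives the large deviation rate in the window as soon as $\LL=o(N)$. Direct Monte Carlo simulation needs exponentially many runs to see such events, but they can be computed to any relative precision.

\begin{theorem}\label{thm:alg}
Under the assumptions of Theorem~\ref{thm:main}, for $n$ in its window and $e^{-ck}\le\tau<1$, a deterministic algorithm computes $\PP(X=n)$ up to a factor $1\pm\tau$ in $(N/\tau)^C$ arithmetic operations. If $K/N$ is bounded below, this holds for all $\tau\in(0,1)$, with an exponent that also depends on that bound.
\end{theorem}

\section*{Tree distribution approximation (TDA)}

Let $G$ be connected and choose any spanning tree. TDA replaces each deleted link $ij$ by independent inputs $\Ber(p_{ji})$ to $i$ and $\Ber(p_{ij})$ to $j$. Call the resulting cascade size $X_{\rm TDA}$. It was suggested in \cite{B} that its variance bounds the true one from below, and that long loops are usually negligible. The first statement holds up to the loop term. The second fails when a constant fraction of the links is cut.

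\begin{theorem}\label{thm:tda}
Under the assumptions of Theorem~\ref{thm:main},
\[
\Var X-\Var X_{\rm TDA}\ge2r^3(|E|-N+1)-C(1+\LL).
\]
If $N\to\infty$, $\LL=o(N)$ and $\liminf|E|/N>1$, the total variation distance between $X$ and $X_{\rm TDA}$ stays bounded away from zero.
\end{theorem}

The reason is that the two ends of a deleted link are correlated through that link, however long the loop that it closes.

\section*{Exemplary models and networks}

\paragraph{Models.} Assume (A1). If $R_i(1)\ge\dots\ge R_i(d_i)$ for all $i$, then (A2) holds on every network. This covers the independent cascade model of \cite{B} for all infection probabilities in $(0,1)$. Indeed, the BP map $F$ is then concave along the ray through $p$, and $F(0)\ge r$. Hence $F'(p)p\le p-F(0)\le(1-r)p$ and $p(t)\ge(1-(1-r)^t)p$, while $p\ge r$.

For arbitrary identical responses on a regular network, BP is the iteration of a scalar map $F$. Its least fixed point has $F'(p)\le1$, and (A2) holds unless $F'(p)=1$. Thus, the threshold model is covered on both sides of its discontinuous transition.

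\paragraph{Random networks.} Configuration models with degrees in $[1,\Delta]$ satisfy (A3) with $K=cN$ with high probability. For $m=\lfloor(1+\delta)s\rfloor+1$, the expected number of violating sets of size $s$ is at most $(eN/s)^s2^{\Delta s}(2\Delta s/N)^m$, and these bounds sum to $o(1)$.

A random $d$-regular graph, $d\ge3$, has on average at most $C(d-1)^\ell$ cycles of length $\ell$. For identical non-critical responses, \eqref{eq:walks} below then gives $\EE\LL=O(1)$. So, on a typical fixed sample, LSDP is correct up to a bounded factor in a window of linear width, and up to $1+o(1)$ for all deviations $o(N)$.

\paragraph{Large girth.} A graph with girth $g$ and mean degree above $2+2\delta$ has at least $(1+2\delta)^{\lfloor(g-1)/2\rfloor}$ nodes \cite{AHL}. So girth $C\log\log N$ gives the sparsity required in Theorem~\ref{thm:main}. By \eqref{eq:walks}, $\LL\le C\sum_ie^{-cg_i}$, where $g_i$ is the length of the shortest cycle through $i$. In particular, $\LL=o(N)$ for every locally tree-like sequence.

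\paragraph{Hubs.} The experiments in \cite{B} attribute multiple modes to hubs. A bounded number of large hubs can be added to our networks, with arbitrary loops through them.

\begin{corollary}\label{cor:hubs}
Let $H$ be a set of boundedly many nodes with $d_i/\sqrt N\to\infty$ and $R_i(a)=O(1/d_i)$ for $1\le a\le d_i$. For each $B\subseteq H$, suppose that the model on $G-H$, with $B$ held active and $H\setminus B$ inactive, satisfies the assumptions of Theorem~\ref{thm:main}. Then $X$ is within $o(1)$ in total variation of a mixture of at most $2^{|H|}$ rounded Gaussians with variances of order $N$.
\end{corollary}

\paragraph{Limits of message passing.} Girth alone does not give a linear window, and the window cannot cover all sizes.

\begin{proposition}\label{prop:limits}
Let $r$ be small enough.
\begin{itemize}
\item[(a)] For every $c_1>0$ there are $c_2>0$ and arbitrarily large networks of girth at least $c_2\log N$, satisfying (A1) and (A2) with $\Delta=9$ and $L=1$, on which $\PP(X=n)\ge e^{c_2N}p_{\Lmp}(n)$ for some $n$ with $|n-\EE X|\le c_1N$.
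\item[(b)] There are two sequences of cubic networks that satisfy (A1)--(A3) with $K=cN$ and have the same messages, but whose values of $\PP(X=N)$ differ by an exponential factor.
\end{itemize}
\end{proposition}

\section*{Discussion}

The messages that solve the problem on trees also govern non-critical cascades on sparse networks with loops, down to single point probabilities. The proof treats a fixed number of early steps exactly. Later activations mostly travel along thin paths, which (A2) makes rare. Sparsity prevents these paths from reinforcing each other until they involve of order $K$ nodes. Larger events, including a collapse, are too unlikely to affect the first $ck$ moments noticeably, and those moments determine the probabilities in the window.

Several cases remain open. Assumption (A2) is uniform over links, so it excludes critical points and also rare critical regions of heterogeneous networks. Unbounded degrees are covered only through Corollary~\ref{cor:hubs}. Our constants are far from optimized, and we have not measured the accuracy of LSDP on networks of practical size.

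\section*{Methods}

\subsection*{Choice of constants}

Since $J_i+\zeta\le1$, replacing each $J_i$ by $J_i+\zeta$ raises the bound $1/2$ in (A2) to at most $3/4$. Summing over non-backtracking walks with a given first link and $\ell$ interior nodes thus gives
\begin{equation}\label{eq:walks}
\sum\prod(J_i+\zeta)\le Ce^{-c\ell}.
\end{equation}
Fix $\nu>0$ with $e^{6\nu}(1+\zeta/2)\le1+\zeta$. Then choose, in this order, $\varepsilon$ small, $M$ large, $\kappa$ small, $\eta\le\varepsilon$ small, $t$ large and $\delta$ small. We require $\varepsilon\le\nu/2$ and $(1+2^\Delta)\varepsilon\le\zeta/2$, so that
\begin{equation}\label{eq:slack}
e^{5\nu}(J_i+\varepsilon+2^\Delta\varepsilon)\le e^{-\nu}(J_i+\zeta).
\end{equation}
We also require $\Delta2^{1-(t-1)/L}\le\eta$. Further conditions appear below. Put $K'=K\Delta^{-t-1}$.

Let $\TT$ be the universal cover of $G$, with one tree for each component and independent thresholds with the lifted responses. Lemmas~\ref{lem:pieces}--\ref{lem:cluster} also hold, with $K=\infty$, on $\TT$ and on its subtrees with independent inputs $\Ber(p_{ij})$ at the boundary.

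\subsection*{Early and late activations}

Call the nodes of $S_t$ \emph{early}. Any other node $i$ has \emph{residual} $\theta_i-|\nb(i)\cap S_t|$, and it is a \emph{spark} if its residual is at most $0$. For $W\subseteq V$, continue the process from $S_t$ while allowing only nodes of $W$ to activate. Let $\cl(W)$ be the set of newly activated nodes. We call $W$ \emph{feasible} if $\cl(W)=W$. Components of feasible sets are feasible. The components of $\cl(V)=S_\infty\setminus S_t$ are the \emph{late clusters}.

In a feasible set, the positive residuals sum to at most the number of links. By (A3),
\begin{equation}\label{eq:res}
\#\{\text{nodes of residual}\ge2\}\le\sigma+\delta s
\end{equation}
for a feasible set with $s\le K$ nodes and $\sigma$ sparks.

A \emph{piece} $P$ is a finite subtree of the network in which some nodes of tree degree two are marked as \emph{relays}. It has $|P|$ nodes, of which $b(P)$ are not relays. Its weight is
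\[
u(P)=\varepsilon^{b(P)}\prod_{\text{relays }i}(J_i+\varepsilon),
\]
where $J_i$ refers to the two tree neighbors of $i$.

\begin{lemma}\label{lem:pieces}
For every node $i$, $\sum_{P\ni i}e^{5\nu|P|}u(P)\le C$. For a finite path $\pi$ in $\TT$, let $g(P)$ be the product of $(J_j+\zeta)^{-1}$, taken along $\pi$, over the interior nodes $j$ of $\pi$ within distance $t+1$ of $P$. The same bound holds for $g(P)u(P)$, uniformly in $\pi$.
\end{lemma}

\begin{proof}
Give every node the additional factor $e^{5\nu}$. Let $x_m$ be the supremum, over directed links, of the total weight of branches with at most $m$ nodes behind the link. A branch is a possibly empty path of relays, followed by a non-relay that carries further branches. By \eqref{eq:walks} and \eqref{eq:slack}, $x_m\le C_0\varepsilon(1+x_{m-1})^\Delta$ with $C_0$ independent of $\varepsilon$. For small $\varepsilon$, induction gives $x_m\le1$. Splitting $P$ at $i$ proves the first claim.

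At most $2t+2$ factors of $g(P)$ belong to nodes outside $P$, and they cost a constant. If $P\ni i$ meets $\pi$, the intersection is a subpath containing the node of $\pi$ nearest to $i$. There are at most $m$ such subpaths with $m$ nodes. Each interior node of the subpath is either a relay along $\pi$ or a non-relay with side branches. By \eqref{eq:slack}, it contributes at most $e^{-\nu}$, including its factor in $g$. The two ends contribute a constant, and $\sum_mme^{-\nu m}<\infty$.
\end{proof}

A \emph{pattern} is a piece in which some number $\sigma(P)$ of non-relays are marked as sparks. Consider a family of disjoint patterns in which each relay has only two network neighbors in their union. The family \emph{occurs} if none of its nodes is early, all marked sparks are sparks, and all relays have residual $1$.

\begin{lemma}\label{lem:occur}
A family with at most $K'$ nodes occurs with probability at most
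\[
\prod_P\Big[Ce^{\nu|P|}\eta^{\sigma(P)}\prod_{\text{\rm relays }i\in P}(J_i+\varepsilon)\Big].
\]
\end{lemma}

\begin{proof}
Let the family consist of $m$ patterns with union $W$, and let $s=|W|$. If it occurs, the process up to time $t$ agrees with the process in which $W$ is held inactive. We work with the latter.

For $i\in W$, let $N_i$ be the set of nodes reached from $i$ by paths of length at most $t$ that avoid $W\setminus i$. Call $i$ \emph{clean} if $N_i$ induces a tree and meets no other $N_j$. The neighbors $l\notin W$ of a clean node evolve independently, and they are active at a time $t'\le t$ with probability $p_{li}(t')$. A spark needs a neighbor that activates exactly at time $t$. For a clean node, this has probability at most $\eta$. A clean relay has residual $1$ with probability at most $J_i+\eta$. These events depend on the thresholds in the disjoint sets $N_i$, so they are independent.

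It remains to count the other nodes. The union $U$ of all $N_i$ has at most $\Delta^{t+1}s\le K$ nodes. The links of the patterns and a breadth-first forest grown from $W$ form a spanning forest of $U$ with $m$ components. By (A3), $U$ spans at most $\delta|U|+m$ further links. If none of these touches $N_i$, then $N_i$ is the breadth-first tree of $i$, and $i$ is clean. Hence at most $2\Delta^{t+1}(\delta\Delta^{t+1}s+m)$ nodes are not clean. Each costs a factor of at most $1/\eta$. For small $\delta$, the total cost is at most $C^me^{\nu s}$.
\end{proof}

\subsection*{Expansion of the generating function}

Attach a variable $z_i$ with $|z_i-1|\le h\le\eta$ to each node. Define
\[
\psi(W)=\prod_{i\in(W\cap S_t)\cup\cl(W)}z_i,\qquad \hat\psi(W)=\sum_{U\subseteq W}(-1)^{|W\setminus U|}\psi(U).
\]
Then $\prod_iz_i^{s_i}=\psi(V)=\sum_W\hat\psi(W)$. Early nodes act on their neighbors whether or not they lie in $W$. Therefore
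\begin{equation}\label{eq:factor}
\hat\psi(W)=\prod_{i\in W\cap S_t}(z_i-1)\prod_{\text{components }W'\text{ of }W\setminus S_t}\hat\psi(W').
\end{equation}
A factor $\hat\psi(W')$ vanishes unless $W'$ is feasible, because a node of $W'\setminus\cl(W')$ affects no $\psi(U)$ with $U\subseteq W'$. Every factor also vanishes when all $z_i=1$.

\begin{lemma}\label{lem:weights}
If $|W|\le K'$, then
\[
\EE|\hat\psi(W)|\le\sum\prod_PCh\,e^{3\nu|P|}u(P),
\]
where the sum runs over the families of pieces whose node sets partition $W$.
\end{lemma}

\begin{proof}
Take a feasible component $W'$ with $s$ nodes and $\sigma$ sparks, and fix a spanning tree. Mark all sparks. Mark as relays the nodes of residual $1$ that have exactly two links in $W'$, both in the tree. A \emph{tip} is a non-spark with exactly one neighbor in $W'$. Let there be $\ell$ tips.

There are at most $\delta s+1$ non-tree links. Every leaf of the tree is a tip, a spark or an end of such a link. Branching nodes are no more numerous than leaves. With \eqref{eq:res}, the number of non-relays satisfies
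\begin{equation}\label{eq:b}
b\le3(\ell+\sigma)+5\delta s+4.
\end{equation}

We now evaluate the alternating sum defining $\hat\psi(W')$. A tip that is included activates exactly when its neighbor does, and it influences no other node. Summing over the tips gives a factor $z_i-1$ for each, times the indicator that their neighbors activate. The remaining summand depends on $U$ only through $\cl(U)$.

The relays form at most $b$ paths. On such a path, no node between the first and the last omitted node can activate. So the terms cancel unless the omitted nodes are none, one, or two adjacent ones. For a path with $m$ nodes, this leaves $2m\le(4/\nu)e^{\nu m/2}$ choices. The non-relays give at most $2^b$ choices, and $|z_i|\le e^{\nu/2}$. On the polydisc of radius $\eta$, we obtain $|\hat\psi(W')|\le\eta^\ell e^{\nu s}(8/\nu)^b$. On the polydisc of radius $h$, the Schwarz lemma adds a factor $h/\eta$.

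Insert this in \eqref{eq:factor}, apply Lemma~\ref{lem:occur}, and sum over the at most $2^b$ spark markings of each piece. For $\eta\le(\varepsilon\nu/16)^3$ and small $\delta$, \eqref{eq:b} gives $\eta^{\ell+\sigma}(16/\nu)^b\le Ce^{\nu s}\varepsilon^b$. Early nodes are counted as pieces with one node.
\end{proof}

Call two sets \emph{linked} if their distance is at most $2t$. A \emph{polymer} is a non-empty set whose nodes are connected under this relation. The variable $\hat\psi(W)$ depends only on thresholds within distance $t$ of $W$. So $w(W)=\EE\hat\psi(W)$ is the product of its values on the maximal polymers of $W$. Let $\Xi$ be the sum of $w(W)$ over all $W$ whose maximal polymers have at most $K'$ nodes. On a finite tree with $K=\infty$, $\Xi$ is the exact generating function.

We use the standard cluster expansion with Penrose's tree bound \cite{FP}:
\begin{equation}\label{eq:cluster}
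\log\Xi=\sum_{m\ge1}\frac1{m!}\sum_{W_1,\dots,W_m}\phi(W_1,\dots,W_m)\prod_jw(W_j),
\end{equation}
whenever the series converges absolutely. The $W_j$ range over polymers with at most $K'$ nodes. The coefficient $\phi$ depends only on the graph that records which $W_j$ are linked, and $|\phi|$ is at most its number of spanning trees. Let $\Phi(U)$ collect the terms with $\bigcup_jW_j=U$.

\begin{lemma}\label{lem:cluster}
There is $h_0>0$ such that, for $h\le h_0$, the absolute values of the terms of \eqref{eq:cluster} that contain a given node, each multiplied by $e^{\nu\sum_j|W_j|}$, sum to at most $Ch$.
\end{lemma}

\begin{proof}
A \emph{diagram} is a tree on $\{1,\dots,m\}$ whose vertices carry pieces, with linked pieces on adjacent vertices. Its weight is $\frac1{m!}\prod_j\omega(P_j)$, where $\omega(P)=Ch\,e^{4\nu|P|}u(P)$.

Apply the tree bound and Lemma~\ref{lem:weights}. Join the pieces of each polymer by a spanning tree, and realize each tree edge between polymers by one linked pair of pieces. This gives a diagram with two kinds of edges, from which the original data can be recovered. The choice of kinds costs a factor $2$ per piece. So the weighted terms are bounded by the diagrams that cover the same nodes.

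Let $Y(P)$ be the total weight of diagrams with a distinguished vertex that carries $P$. Splitting at this vertex gives the recursion
\[
Y(P)=\omega(P)\exp\Big(\sum_{P'\text{ linked to }P}Y(P')\Big).
\]
For small $h$, Lemma~\ref{lem:pieces} gives $\sum_{P'\text{ linked to }P}\omega(P')e^{\nu|P'|}\le\nu|P|$. Induction on the depth yields $Y(P)\le\omega(P)e^{\nu|P|}$. Now sum over the pieces that contain the node.
\end{proof}

We define $\Lambda(\lambda)=\log\Xi$ with all $z_i=e^\lambda$. On a fixed disc, it is analytic, real for real $\lambda$, and bounded by $CN|\lambda|$.

\subsection*{Removing the truncation}

Sets with more than $K'$ nodes need not be sparse, so we cannot bound their terms one by one. We show instead that they hardly affect the moments of $X$.

\begin{lemma}\label{lem:tail}
For $1\le q\le N$, let $\mathcal B$ be the event that some $q$ or fewer late clusters contain more than $K'/2$ nodes in total. Then $\PP(\mathcal B)\le(CN/q)^qe^{-cK}$.
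\end{lemma}

\begin{proof}
On $\mathcal B$, there are at most $q$ disjoint, non-adjacent, connected feasible sets of total size between $K'/(2\Delta)$ and $K'$. If no cluster exceeds $K'/2$, take a suitable subfamily of the clusters. Otherwise, following \cite{AL}, activate one large cluster node by node. In each step, the largest component grows from $s$ to at most $\Delta s+1$ nodes, so it passes through this range.

From each of these sets $W$, with $s$ nodes, we extract a pattern $P$.

If $W$ has at least $\kappa s$ sparks, take a spanning tree, mark all sparks, and mark no relays. For $\eta^\kappa\le\varepsilon/2$, its factor in Lemma~\ref{lem:occur}, summed over the spark markings, is at most $Ce^{\nu|P|}u(P)$.

Otherwise, by \eqref{eq:res}, at most $(2\kappa+\delta)s$ nodes have a residual other than $1$. Grow a tree $P$ from one node. As long as some node has distance $M$ from $P$ inside $W$, attach a shortest path to it. In the end, $|P|\ge s\Delta^{-M}$, and $P$ has at most $1+|P|/M$ leaves. Mark relays within $P$ as in Lemma~\ref{lem:weights}, and mark no sparks. Then
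\[
b(P)\le4+\big(2/M+2\delta+(2\kappa+\delta)\Delta^M\big)|P|\le4+\frac{\nu|P|}{\log(1/\varepsilon)}
\]
by the choice of $M,\kappa,\delta$. The factor in Lemma~\ref{lem:occur} is at most $Ce^{2\nu|P|}u(P)$.

The extracted family occurs and has between $cK$ and $K'$ nodes. By Lemma~\ref{lem:pieces} and the union bound, $\PP(\mathcal B)\le e^{-cK}\sum_{m\le q}(CN)^m/m!$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $\mu=\Lambda'(0)$. For $1\le q\le ck$, the Taylor coefficients of $\EE e^{\lambda(X-\mu)}$ and $e^{\Lambda(\lambda)-\lambda\mu}$ up to order $q$ differ by at most $e^{-2q}$.
\end{lemma}

\begin{proof}
Set all $z_i=z$, and write $[j]$ for the coefficient of $(z-1)^j$, where $j\le q$. Let $K_1$ be a small constant multiple of $K'$, and let $Q=\sum_{|W|\le K_1}\hat\psi(W)$. By Lemmas~\ref{lem:pieces} and~\ref{lem:weights}, both
\[
|\Xi-\EE Q|\qquad\text{and}\qquad\sum_{K_1<|W|\le K'}\EE|\hat\psi(W)|
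\]
are at most $e^{ChN-\nu K_1}$ on the circle $|z-1|=h$. Cauchy's formula with $h=q/N$ bounds $|[j](\Xi-\EE Q)|$ and $\sum_{K_1<|W|\le K'}\EE|[j]\hat\psi(W)|$ by $(CN/q)^qe^{-\nu K_1}$.

If $[j]\hat\psi(W)\ne0$, then \eqref{eq:factor} has at most $q$ factors. Outside $\mathcal B$, this forces $|W|\le q+K'/2\le K'$. So the second bound controls $[j](z^X-Q)$ there.

On $\mathcal B$ we count crudely. There are at most $(eN/q)^q2^{\Delta K_1}$ sets with at most $q$ components and at most $K_1$ nodes: choose one node per component and explore its neighbors. Each has $|[j]\hat\psi(W)|\le4^{K_1}$. Also $[j]z^X\le(eN/q)^q$. For small $K_1/K'$, Lemma~\ref{lem:tail} now gives
\[
\big|[j](\EE z^X-\Xi)\big|\le(CN/q)^{2q}e^{-cK}.
\]
Substitute $z=e^\lambda$ in the Taylor polynomial of degree $q$, multiply by $e^{-\lambda\mu}$, and use Cauchy's formula on $|\lambda|=q/N$. The coefficients in question differ by at most $(CN/q)^{3q}e^{-cK}$. This is at most $e^{-2q}$ when $q$ is at most a small multiple of $K/\log(eN/K)$.
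\end{proof}

\subsection*{Identification with the messages}

\paragraph{Convergence of LSDP.} Use the coordinates $(\alpha,\gamma-\beta)$, with $\beta=1-\alpha$. At $z=1$, the point $(p,0)$ is fixed and all normalizers equal $1$. By \eqref{eq:sdp}, the Jacobian $D$ at this point is block triangular, and both diagonal blocks are the Jacobian of BP. By (A2), $\|D^m\|_\infty\le Ce^{-cm}$. So $D$ contracts the norm $\sum_{m\ge0}\|D^m\cdot\|_\infty$, which is equivalent to the maximum norm uniformly in $N$.

The update is local and has uniformly bounded second derivatives near this point. For $|\lambda|\le\lambda_0$, it therefore contracts a fixed ball into itself. The iterates converge geometrically to a limit that is analytic in $\lambda$. This proves Theorem~\ref{thm:main}(a).

\paragraph{The expansion on the cover.} Expanding $Z_i$ in the message from $j$ shows that $Z_i=(\tilde\alpha_{ij}+\tilde\beta_{ij})Z_{ij}$ at the fixed point, for any value of that message. Hence $\Lmp$ is stationary in the messages, and
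\begin{equation}\label{eq:marg}
\Lmp'(\lambda)=\sum_im_i(\lambda),\qquad m_i=\frac z{Z_i}\sum_aA_i(a)R_i^c(a).
\end{equation}
Fix a lift $\tilde\imath$ of $i$. Let $T_\ell$ be the ball of radius $\ell$ around it, with the boundary nodes replaced by independent, uncounted inputs $\Ber(p_{jl})$. SDP is exact on $T_\ell$ and performs the iterations of LSDP. So $m_i$ is the limit of $z_{\tilde\imath}\,\partial\log\Xi(T_\ell)/\partial z_{\tilde\imath}$ as $\ell\to\infty$. By Lemma~\ref{lem:cluster} and Cauchy's estimate, this limit is $\sum_{U\ni\tilde\imath}z_{\tilde\imath}\,\partial\Phi(U)/\partial z_{\tilde\imath}$, computed on $\TT$.

The deck group acts freely on non-empty finite sets. Summing over $i$ and integrating from $\lambda=0$ gives
\begin{equation}\label{eq:cover}
\Lmp(\lambda)=\sum_{\text{orbits of finite }U\subset\TT}\Phi(U).
\end{equation}

\paragraph{The loop correction.} We compare \eqref{eq:cover} with \eqref{eq:cluster} on $G$. Terms on $\TT$ with a polymer larger than $K'$ contribute at most $CN|\lambda|e^{-\nu K'}\le C|\lambda|$. A term on $G$ whose $t$-neighborhood induces a tree cancels against its lift.

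Bound all other terms by diagrams. Lift the diagrams on $G$ to $\TT$ along fixed connecting paths between linked pieces. In both cases, the projection to $G$ is not injective on the $(t+1)$-neighborhood of the diagram, as otherwise the term would have cancelled. This neighborhood is connected. It therefore contains a path $\pi$ that projects onto a cycle $O$ and traverses it once.

For such a diagram, $\prod_jg(P_j)\ge\zeta\prod_{i\in O}(J_i+\zeta)^{-1}$, and its pieces have at least $c|O|$ nodes in total. By the second part of Lemma~\ref{lem:pieces}, the proof of Lemma~\ref{lem:cluster} also works with $g\omega$ in place of $\omega$, after decreasing $h_0$. The terms assigned to $\pi$ thus sum to at most
\[
C|\lambda|e^{-c|O|}\prod_{i\in O}(J_i+\zeta).
\]
Each cycle corresponds to at most $2|O|$ orbits of paths. Summing proves \eqref{eq:loop}.

\subsection*{Point probabilities}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
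Choose $cN$ nodes with disjoint closed neighborhoods. Independently, with probability at least $r^\Delta$, all neighbors $j$ of such a node have threshold $d_j+1$. The node then adds an independent $\Ber(R_i(0))$ to $X$, where $r\le R_i(0)\le1-r$. Hence
\begin{equation}\label{eq:char}
|\EE e^{\ii xX}|\le e^{-cNx^2}\qquad(|x|\le\pi).
\end{equation}
In particular, $\Var X\ge cN$.

Let $q$ be an even integer close to a small multiple of $k$. Lemma~\ref{lem:moments} gives the claims on mean and variance. Since $|\Lambda'''|\le CN$, we may decrease $\lambda_0$ so that $\operatorname{Re}\Lambda''\ge cN$ on the disc.

Put $f(\lambda)=e^{\Lambda(\lambda)-\lambda\mu}$, so that $|f(\lambda)|\le e^{CN|\lambda|^2}$. Cauchy's estimate on $|\lambda|=\sqrt{q/N}$ bounds its $j$th coefficient by $e^{Cq}(N/q)^{j/2}$. By Lemma~\ref{lem:moments}, $\EE(X-\mu)^q/q!$ obeys the same bound with $j=q$. Multiplied by $|x|^q$, this moment bounds the Taylor remainder of the characteristic function. Consequently,
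\[
|\EE e^{\ii x(X-\mu)}-f(\ii x)|\le Ce^{-q}\qquad\text{for }|x|\le c\sqrt{q/N}.
\]
For larger $|x|$, both functions are at most $e^{-cq}$, by \eqref{eq:char} and by $\operatorname{Re}\Lambda''\ge cN$. Fourier inversion gives
\begin{equation}\label{eq:inv}
\PP(X=n)=\frac1{2\pi}\int_{-\lambda_0/2}^{\lambda_0/2}e^{\Lambda(\lambda+\ii x)-n(\lambda+\ii x)}\,dx+O(e^{-ck})
\end{equation}
with $\lambda=0$.

For $n$ in the window, $\Lambda'(\lambda_n)=n$ has a real solution with $|\lambda_n|\le C|n-\mu|/N$. Shift the segment to $\lambda=\lambda_n$. The horizontal sides contribute $O(e^{-cN})$, since $\Lambda(\lambda)-n\lambda\le0$ between $0$ and $\lambda_n$. On the new segment, the modulus of the integrand is at most $e^{-cNx^2}$ times its central value. Expand the exponent to fourth order. The cubic term is odd in $x$, so Laplace's method gives $(1+O(1/N))p_\Lambda(n)$.

Now $p_\Lambda(n)\ge cN^{-1/2}e^{-C(n-\mu)^2/N}$, and $k$ is at least a large multiple of $\log N$. For a small enough window constant, the error in \eqref{eq:inv} is at most $e^{-ck}p_\Lambda(n)\le p_\Lambda(n)/N$. This proves (b).

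By \eqref{eq:loop} and Cauchy's estimate, the first two derivatives of $\Lambda-\Lmp$ are $O(1+\LL)$ on a smaller disc. If $\LL\le cN$, then $\Lmp$ is strictly convex there, and the two saddle points differ by $O((1+\LL)/N)$. So do the logarithms of the two prefactors. The exponents are minima over $\lambda$. They differ by at most the larger value of $|\Lambda-\Lmp|$ at the two saddle points. With \eqref{eq:loop}, this proves (c).
\end{proof}

\paragraph{Algorithmic complexity.} We follow the use of truncated cluster expansions in \cite{HPR} and of Fourier inversion in \cite{JPSS}.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By Lemma~\ref{lem:cluster}, the terms of \eqref{eq:cluster} of total size at most $s=C\log(N/\tau)$ give $\Lambda$ up to an error $(\tau/N)^2$. As multisets of polymers, there are at most $NC^s$ such terms. They and their coefficients can be listed in time $NC^s$ \cite{HPR}. Each $w(W)$ is a polynomial in $z$, found in time $C^{|W|}$ by enumerating the nearby thresholds and the subsets of $W$.

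Minimize the computed $\Lambda(\lambda)-n\lambda$ on a grid of mesh $1/N$, and evaluate \eqref{eq:inv} there by a Riemann sum. The integrand is at most $C\sqrt N\,\PP(X=n)$ in modulus, and its logarithmic derivative is $O(N)$. So $(N/\tau)^C$ points suffice. The remainder in \eqref{eq:inv} has relative size $e^{-ck}$. If $K/N$ is bounded below and $\tau<e^{-ck}$, then enumerating all $(\Delta+2)^N$ threshold vectors takes time polynomial in $1/\tau$.
\end{proof}

\subsection*{Tree distribution approximation, hubs and limits}

\begin{proof}[Proof of Theorem~\ref{thm:tda}]
The convergence to $m_i$ on the trees $T_\ell$ is uniform in $\lambda$, so we may differentiate \eqref{eq:marg}:
\[
\Lmp''(0)=\sum_{i\in V}\sum_{j\in\TT}\operatorname{Cov}(s_{\tilde\imath},s_j).
\]
Each covariance is that of the two ends of a path with independent BP inputs from the side. It is non-negative by Harris's inequality \cite{H}. The paths within the spanning tree contribute exactly $\Var X_{\rm TDA}$.

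Each deleted link $ij$ contributes two further terms. Put $a=p_{ij}$ and $a'=p_{ji}$. Let $b$ be the probability that $i$ lacks exactly one active neighbor when $j$ is ignored, and define $b'$ likewise for $j$. The covariance is
\[
(aa'+ab'+a'b)-(a+a'b)(a'+ab')=a'b(1-a')+ab'(1-a-a'b)\ge r^3,
\]
because $b\le1-a$ and $a',b,1-a'\ge r$. Theorem~\ref{thm:main}(b) gives the stated inequality.

After absorbing its inputs into the thresholds, the TDA model itself satisfies (A1)--(A3). So both sizes are close to rounded Gaussians with variances of order $N$. Under the additional hypotheses, the ratio of the variances stays away from $1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hubs}]
Let $X_B$ be the cascade size on $G-H$ with $B$ held active. Let $Y_{i,B}$ be the number of active neighbors of the hub $i$ in this run. By monotonicity, the final set $B$ of active hubs is reached by iterating $B\mapsto\{i\in H:\theta_i\le Y_{i,B}\}$ from $\emptyset$, and $X=|B|+X_B$.

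Harris's inequality gives $\Var Y_{i,B}\le\Var X_B\le CN$. So replacing $Y_{i,B}$ by its mean changes a comparison with probability $O(\sqrt N/d_i)=o(1)$. After these replacements, the final set depends only on the hub thresholds. It is thus independent of all $X_B$, each of which is close to a rounded Gaussian.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(a) Take layers $0,\dots,D$, where layer $j$ has $3\cdot2^j$ nodes. Join consecutive layers by disjoint copies of $K_{3,6}$. This graph has arbitrarily large finite covers of logarithmic girth: embed its free fundamental group in $\mathrm{SL}_2(\mathbb Z)$ and reduce modulo primes, as in \cite{Ma}. Let $G$ consist of $m$ copies of such a cover. Give each threshold other than $2$ probability $r$.

BP stays in $[0,2r]$, where its partial derivatives are at most $15r$. So (A2) holds with $L=1$. By Theorem~\ref{thm:main}, the active fraction of each copy concentrates around a value below $1/10$.

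With probability at least $r^{N2^{-D}}$, the bottom layer of the first copy consists of nodes with threshold $0$. The part of the network below any node is a tree, and $(1-10r)(3y^2-2y^3)\ge0.9$ for $y\in[0.9,1]$. So each node of this copy then activates with probability at least $0.9$, and at least half of them do with probability at least $0.8$. Hence some $n$ with $N/(4m)\le n-\EE X\le2N/m$ has $\PP(X=n)\ge r^{N2^{-D}}/(4N)$. Yet $p_{\Lmp}(n)\le e^{-cN/m^2}$. Choose first $m$ and then $D$ large.

(b) Give the thresholds $0,1,2,4$ probability $r$ each, and threshold $3$ the rest. On every cubic network, the messages are the same and the BP map is $p\mapsto r+2rp$. Random cubic graphs and random bipartite cubic graphs both satisfy (A3) with $K=cN$, by the first moment bound above.

On a bipartite one, initial activation of one side shows that $\PP(X=N)\ge(r(1-r))^{N/2}$. In general, $X=N$ requires the nodes with threshold at least $3$ to form an independent set. With high probability, a random cubic graph has no independent set larger than $6N/13$ \cite{Bo}. There, $\PP(X=N)\le2^N(3r)^{7N/13}$, which is exponentially smaller for small $r$.
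\end{proof}

\end{document}
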